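# Logarithmic Smoothing without Linearization: Pessimistic Off-Policy Learning with Exponentially Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies policy learning from logged bandit feedback when the actions vastly outnumber the samples. PAC-Bayesian bounds certify policies that randomize over arbitrary predictors. Existing bounds use estimators that are linear in the policy, and so pay for the number $K$ of actions even when the target policy is the behavior policy. We show that linearity is unnecessary for Gaussian posteriors. For any family of predictors, in any dimension, the nonlinear Logarithmic Smoothing estimator satisfies a PAC-Bayesian bound at a logarithmic price. A closed-form variant reduces the sample complexity from linear to logarithmic in $K$. We extend the analysis to episodes of $H$ decisions in arbitrary environments. Against a comparator with coverage $C$ and divergence $D$ from the prior, the suboptimality is of order $\sqrt{CDH\ln K/n}$, and we prove that no learner does better. Structure on the posterior is essential: without it, a nearly linear dependence on $K$ is unavoidable.

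## 1 Introduction

In the offline contextual bandit, an agent improves its decisions from a log of contexts, actions and costs collected by a *behavior policy* $\pi_0$ [1]. The action may be an item in a catalog, a ranking, or a sequence of tokens. In such applications the number $K$ of actions often exceeds the number $n$ of samples by many orders of magnitude.

Pessimistic methods construct an upper bound on the risk of each policy and minimize it. For off-policy evaluation (OPE) and selection, Sakhi, Aouali, Alquier and Chopin [2] introduced Logarithmic Smoothing (LS). Its guarantee depends on a policy $\pi$ through a second moment $\mathcal S(\pi)\le\mathbb E[\pi^2/\pi_0^2]$, in which $K$ does not appear. Ryu et al. [3] refined this guarantee for finite policy classes.

Off-policy learning (OPL) over rich classes is usually analyzed with PAC-Bayesian bounds [2, 4–8]. A policy $\pi_Q$ draws a predictor from a posterior $Q$, typically Gaussian, and plays its action. These analyses use estimators that are linear in $\pi_Q$. For this reason, [2] replaces LS by a linearized variant, LS-LIN, whose guarantee involves $\mathbb E[\pi/\pi_0^2]$. This quantity equals $K$ at $\pi=\pi_0$, and it equals $K$ for every policy under uniform logging. Nonlinear regularizers are treated in [9] by applying them to each predictor before averaging, which for deterministic predictors is again a linearization. Extremely large action spaces and sequential decisions are the two limitations listed in [2].

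We ask whether this factor $K$ belongs to the problem or to the analysis. The answer depends on the posterior.

- **For Gaussian posteriors, $K$ can be replaced by $\ln K$** (Theorem 2 and Corollary 5). No assumption is made on the predictors or on the structure of the costs. The estimator needs the same inputs as LS-LIN.
- **For episodes of length $H$, $K^H$ can be replaced by $H\ln K$** (Theorem 6). The environment need not be Markov.
- **These rates are minimax optimal**, even among learners that may output any policy (Theorem 7).
- **For unrestricted posteriors, $K$ is necessary** up to a logarithm, even with importance weights bounded by 2 (Proposition 8).

Our approach gives the PAC-Bayesian argument only a small fraction of the posterior's variance. The remaining variance stays inside the policy and keeps it stochastic. Hypercontractivity then shows that its propensities barely move, whatever the predictors are.

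Section 2 gives the background. Section 3 derives the risk bounds, Section 4 studies learning and its limits, and Section 5 concludes. Proofs are in the appendices.

## 2 Setting and background

**Offline contextual bandit.** The data are $n$ i.i.d. triples $(x_i,a_i,c_i)$. The context $x_i$ has law $\nu$, the action $a_i\in[K]$ has law $\pi_0(\cdot|x_i)$, and the cost $c_i\in[-1,0]$ has a law depending on $(x_i,a_i)$. We take $K\ge3$. The risk $R(\pi)$ is the expected cost when actions follow $\pi$, and $w_\pi=\pi(a|x)/\pi_0(a|x)$ is the importance weight. Expectations over the data are under $\pi_0$, unless written $\mathbb E_\pi$.

**Randomized policies.** A predictor is a distribution $f_\theta(\cdot|x)$ over actions, indexed by $\theta\in\mathbb R^d$. We assume only measurability. For instance, $f_\theta$ may be the point mass at the output of a discontinuous decoder applied to a deep network. A distribution $Q$ on $\mathbb R^d$ defines the policy
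$$\pi_Q(a|x)=\mathbb E_{\theta\sim Q}[f_\theta(a|x)].$$
The prior $P$ does not depend on the data.

**Logarithmic smoothing.** For $\lambda>0$, the estimators of [2] are
$$\hat R^\lambda_n(\pi)=-\frac1{\lambda n}\sum_{i}\ln\big(1-\lambda w_\pi(x_i,a_i)c_i\big),\qquad 
\hat R^{\lambda\text{-LIN}}_n(\pi)=-\frac1{\lambda n}\sum_i\pi(a_i|x_i)\ln\Big(1-\frac{\lambda c_i}{\pi_0(a_i|x_i)}\Big).$$
Let $\psi_\lambda(y)=(1-e^{-\lambda y})/\lambda\le y$. It is shown in [2] that, with probability at least $1-\delta$, for all $Q$,
$$R(\pi_Q)\le\psi_\lambda\Big(\hat R^{\lambda\text{-LIN}}_n(\pi_Q)+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}{\lambda n}\Big).\tag{1}$$

**Coverage.** We use
$$\mathcal S(\pi)=\mathbb E[w_\pi^2c^2],\qquad \mathcal S^{\rm LIN}(\pi)=\mathbb E\Big[\frac{\pi(a|x)c^2}{\pi_0(a|x)^2}\Big],\qquad \mathcal C(\pi)=\mathbb E[w_\pi^3]^{1/2}.$$
The first two control the biases of LS and LS-LIN. The third satisfies $\mathcal S(\pi)\le\mathcal C(\pi)\le\sup w_\pi$. Comparators are assumed to play only actions in the support of $\pi_0$. No such assumption is made on the other policies.

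## 3 Pessimistic off-policy evaluation

### 3.1 Preliminaries and unified risk bound

Fix, before seeing the data, a family of policies $(\bar\pi_u)_{u\in\mathcal U}$ and a distribution $\bar P$ on $\mathcal U$. A *decomposition* of a policy $\pi$ is a distribution $\bar Q$ on $\mathcal U$ together with a function $m(x,a)\in[1,\infty]$ such that
$$\mathbb E_{u\sim\bar Q}[\bar\pi_u(a|x)]=\pi(a|x),\qquad \mathbb E_{u\sim\bar Q}[\bar\pi_u(a|x)^2]\le m(x,a)\,\pi(a|x)^2 .\tag{2}$$
The multiplier $m$ measures how much the decomposition inflates squared propensities. With $m_i=m(x_i,a_i)$, define
$$\hat R^{\lambda,m}_n(\pi)=-\frac1n\sum_{i=1}^n\frac1{\lambda m_i}\ln\big(1-\lambda m_iw_\pi(x_i,a_i)c_i\big),$$
where a term with $m_i=\infty$ is zero. This is LS with a smoothing parameter specific to each sample.

**Proposition 1 (Unified risk bound).** *Let $\lambda>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, for every policy $\pi$ and every decomposition $(\bar Q,m)$ of $\pi$,*
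$$R(\pi)\le\psi_\lambda\Big(\hat R^{\lambda,m}_n(\pi)+\frac{\mathrm{KL}(\bar Q\|\bar P)+\ln(1/\delta)}{\lambda n}\Big).$$

The proof, in Appendix D.1, is the argument of [2] followed by one more use of Jensen's inequality. Decomposing $\pi_Q$ into deterministic predictors gives $m=1/\pi_Q$ and recovers (1). The task is to find decompositions in which both $m$ and the divergence are small.

### 3.2 Fractional logarithmic smoothing

For $\alpha\in[0,1]$, the choice $m=\pi^{-\alpha}$ gives
$$\hat R^{\lambda,\alpha}_n(\pi)=-\frac1{\lambda n}\sum_{i=1}^n\pi(a_i|x_i)^\alpha\,\ln\Big(1-\lambda\,\frac{\pi(a_i|x_i)^{1-\alpha}}{\pi_0(a_i|x_i)}\,c_i\Big).\tag{3}$$
This is LS at $\alpha=0$ and LS-LIN at $\alpha=1$.

**Theorem 2 (PAC-Bayes bound for fractional LS).** *Fix a Gaussian prior $P$, a covariance $\Sigma\succ0$, $\lambda>0$ and $\alpha,\delta\in(0,1]$. With probability at least $1-\delta$, for all $Q=\mathcal N(\mu,\Sigma)$,*
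$$R(\pi_Q)\le\psi_\lambda\Big(\hat R^{\lambda,\alpha}_n(\pi_Q)+\frac{(2/\alpha-1)\,\mathrm{KL}(Q\|P)+\ln(1/\delta)}{\lambda n}\Big).$$

Appendix D.2 gives the proof. At $\alpha=1$ this is exactly (1). Lowering $\alpha$ is very favorable. For propensities of order $1/K$, the second moment is inflated by $K^\alpha$, while the divergence is inflated only by $2/\alpha$. Taking $\alpha\approx1/\ln K$ exchanges the factor $K$ for a factor $\ln K$.

As usual, $(\lambda,\alpha,\Sigma)$ can be optimized over a fixed finite grid $\Lambda$ by replacing $\delta$ with $\delta/|\Lambda|$.

### 3.3 Logarithmic smoothing without linearization

The original nonlinear estimator can also be certified, even when every coordinate has its own learned variance. For Gaussian $Q$ and $P=\mathcal N(\mu_0,\Sigma_0)$, write $\mathrm{KL}(Q\|P)=\mathrm{KL}_{\rm mean}+\mathrm{KL}_{\rm var}$, where $\mathrm{KL}_{\rm mean}=\frac12\|\Sigma_0^{-1/2}(\mu-\mu_0)\|^2$.

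**Proposition 3 (PAC-Bayes bound for LS).** *Let $L=\ln(nK)$, $\lambda>0$ and $\delta\in(0,1]$. In each case below, with probability at least $1-\delta$, all the indicated $Q$ satisfy*
$$R(\pi_Q)\le\hat R^\lambda_n(\pi_Q)+\frac{\Gamma(Q)+4\ln(2/\delta)}{\lambda n}+\frac1n .$$

*(a) $Q=\mathcal N(\mu,\Sigma)$ with $\Sigma$ fixed, and $\Gamma(Q)=6L\,\mathrm{KL}(Q\|P)$.*

*(b) $\Sigma_0$ is diagonal, $Q=\mathcal N(\mu,\Sigma)$ with any diagonal $0\prec\Sigma\preceq\Sigma_0$, and $\Gamma(Q)=14L\,\mathrm{KL}_{\rm mean}+560L^2\,\mathrm{KL}_{\rm var}$.*

The proof is in Appendix D.3. Part (b) uses no grid over the variances, so the dimension does not appear.

## 4 Off-policy learning

### 4.1 Suboptimality

Let $\mathcal L$ be a set of posteriors. For each $Q\in\mathcal L$, fix in advance a decomposition $(\bar Q,m_Q)$ of $\pi_Q$, with $m_Q$ finite where $\pi_Q>0$, and a number $B(Q)\ge\mathrm{KL}(\bar Q\|\bar P)$. Pessimism selects
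$$Q_n\in\arg\min_{Q\in\mathcal L}\Big\{\hat R^{\lambda,m_Q}_n(\pi_Q)+\frac{B(Q)}{\lambda n}\Big\}.\tag{4}$$
Any optimization error adds to the bounds below.

**Proposition 4 (Suboptimality of the learning strategy (4)).** *For each $Q^*\in\mathcal L$, with probability at least $1-\delta$,*
$$R(\pi_{Q_n})-R(\pi_{Q^*})\le\lambda\,\mathbb E\Big[\frac{m\,w^2c^2}{1-\lambda mwc}\Big]+\frac{B(Q^*)+2\ln(2/\delta)}{\lambda n},$$
*where $m=m_{Q^*}$ and $w=w_{\pi_{Q^*}}$.*

For the upper bounds in the rest of this section, $\mathcal L$ consists of Gaussians with a fixed covariance $\Sigma$.

**Corollary 5 (Logarithmic dependence on the actions).** *Use (3) in (4), with $B(Q)=(2/\alpha-1)\mathrm{KL}(Q\|P)$. Suppose $\mathrm{KL}(Q^*\|P)\le D$. Each bound below holds with probability at least $1-\delta$, for $(\lambda,\alpha)$ chosen from the quantities that appear in it.*

*(a) With $\mathcal S=\mathcal S(\pi_{Q^*})>0$ and $\mathcal S^{\rm LIN}=\mathcal S^{\rm LIN}(\pi_{Q^*})<\infty$,*
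$$R(\pi_{Q_n})-R(\pi_{Q^*})\le5\sqrt{\frac{\mathcal S\,\big(D\ln(e\,\mathcal S^{\rm LIN}/\mathcal S)+\ln(2/\delta)\big)}n}.$$

*(b) If $\mathcal C(\pi_{Q^*})\le C$,*
$$R(\pi_{Q_n})-R(\pi_{Q^*})\le6\sqrt{\frac{C\,\big(D\ln K+\ln(2/\delta)\big)}n}.$$

Both results are proved in Appendix E.1. The corresponding rate for LS-LIN is $\sqrt{\mathcal S^{\rm LIN}D/n}$. In (a), $\mathcal S^{\rm LIN}$ enters only through its logarithm. Learning is thus governed by the same second moment as evaluation and selection.

### 4.2 Sequential decisions

Each sample is now an episode $\tau=(x_1,a_1,\dots,x_H,a_H)$ with a total cost $c\in[-1,0]$. Here $x_h$ is the whole history before the action $a_h\in[K]$, and the environment is arbitrary. The policy $\pi_Q$ draws a fresh predictor at every step. Write $\pi(\tau)=\prod_h\pi(a_h|x_h)$ and $w_\pi=\pi(\tau)/\pi_0(\tau)$, and define $\mathcal C$ with these weights. Propositions 1 and 4 hold with $\tau$ in place of $(x,a)$, by the same proofs.

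Treating $(\theta_1,\dots,\theta_H)$ as one parameter multiplies the divergence by $H$ and gives $K^H$ action sequences. The argument of Theorem 2 then costs $H^2\ln K$. To remove the extra $H$, we use components whose noise is negatively correlated across time.

For $\varepsilon\le1/H$, let $\eta_1,\dots,\eta_H$ be centered and jointly Gaussian, with $\mathrm{Cov}(\eta_h,\eta_{h'})=(\mathbb 1\{h=h'\}-\varepsilon)\Sigma$. For $Q=\mathcal N(\mu,\Sigma)$, set
$$\bar\pi_u(\tau)=\mathbb E\prod_{h=1}^Hf_{u+\eta_h}(a_h|x_h),\qquad \bar Q=\mathcal N(\mu,\varepsilon\Sigma),\qquad m_Q(\tau)=\frac{\mathbb E_{u\sim\bar Q}[\bar\pi_u(\tau)^2]}{\pi_Q(\tau)^2}.\tag{5}$$
The multiplier depends only on the policy and the logged episode.

**Theorem 6 (Linear dependence on the horizon).** *Let $\varepsilon=1/(48H\ln K)$. Then (5) is a decomposition of $\pi_Q$, one may take $B(Q)=48H\ln K\cdot\mathrm{KL}(Q\|P)$, and in every environment*
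$$\mathbb E_{\pi_Q}[m_Q(\tau)^2]\le2 .$$
*Consequently, if $\mathrm{KL}(Q^*\|P)\le D$ and $\mathcal C(\pi_{Q^*})\le C$, then (4) with a suitable $\lambda$ satisfies, with probability at least $1-\delta$,*
$$R(\pi_{Q_n})-R(\pi_{Q^*})\le17\sqrt{\frac{C\,\big(DH\ln K+\ln(2/\delta)\big)}n}.$$

The multiplier can be large on particular episodes. Appendix E.2 controls its average by showing that the Hermite coefficients of the episode's likelihood form martingales.

### 4.3 Minimax optimality

In both results below, the learner knows everything except the cost distribution and may output any policy.

**Theorem 7 (Matching lower bound).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $n\ge1$, $C,D\ge c_0$ and $H\ln K\ge400$. There is a problem with linear argmax predictors and $P=\mathcal N(0,I)$ such that, for every learner $\hat\pi$, some cost distribution and some $Q^*=\mathcal N(\mu,I)$ satisfy $\mathrm{KL}(Q^*\|P)\le D$, $\mathcal C(\pi_{Q^*})\le C$ and*
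$$\mathbb E[R(\hat\pi)]-R(\pi_{Q^*})\ge c_1\min\Big\{1,\sqrt{\frac{CDH\ln K}n}\Big\}.$$

Taking $\lambda=\sqrt{DH\ln K/(Cn)}$ and integrating Proposition 4 over $\delta$ gives the same order in expectation. The minimax rate is therefore determined jointly in $(n,C,D,H,K)$, including the bandit case $H=1$.

**Proposition 8 (Unrestricted posteriors).** *Let $K\ge4$ be even, $D\ge1$ and $H=1$. There is a problem with $P=\mathcal N(0,I)$ and $\pi_0=\pi_P$ such that, for every learner, some cost distribution and some $Q^*$ satisfy $\mathrm{KL}(Q^*\|P)\le D$, $w_{\pi_{Q^*}}\le2$ and*
$$\mathbb E[R(\hat\pi)]-R(\pi_{Q^*})\ge\frac1{80}\min\Big\{\frac1{\ln K},\sqrt{\frac{DK}{n\ln K}}\Big\}.$$

The rate $\sqrt{DK/n}$ implied by (1) is thus nearly optimal for a guarantee that covers every posterior. Appendix F proves both lower bounds.

## 5 Conclusion

The linear dependence on the number of actions in PAC-Bayesian off-policy learning is the price of covering all posteriors. For Gaussian posteriors, the optimal dependence is logarithmic in the number of actions and linear in the horizon, for arbitrary predictors. In the bandit case, one extra exponent in the LS estimator attains it. Two questions remain open: whether the factor $L^2$ for learned variances is necessary, and whether full covariances can be learned at a polylogarithmic price.

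## A Limitations

The comparator must still be covered by the behavior policy. In the sequential setting, coverage concerns whole episodes and can itself grow exponentially with $H$. As with LS-LIN, the objective (4) is generally nonconvex and requires evaluating $\pi_Q$. The multiplier in (5) is a Gaussian integral without a closed form. The constants in Theorem 7 are far from optimized. We report no experiments.

## B Extended related work

**Large action spaces.** Earlier remedies use additional structure on the actions or costs, such as embeddings [10]; see [11] for a recent account. Our structural assumption concerns only the posterior, which the learner chooses.

**Bounds for mixtures.** Priors over distributions appear in [12], and integrating out part of the posterior noise appears in [13]. The gap between the logarithm of a mixture and the mixture of logarithms is studied in [14, 15]. Averaging $s$ deterministic predictors, in the spirit of [15], gives $m\approx1+1/(s\pi_Q)$ at cost $s\,\mathrm{KL}(Q\|P)$. It therefore does not remove the factor $K$.

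**Techniques.** The inequality behind Theorem 2 is the classical small-set expansion consequence of hypercontractivity [16, 17]. A similar contrast between $K$ and $\ln K$ holds for the Fisher information of quantized samples [18]. Martingale bounds on low-degree Fourier coefficients of protocols appear in [19]. The even reward function in Theorem 7 is inspired by phase retrieval models [20].

## C Useful lemmas

Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $T_\rho g(z)=\mathbb E\,g(\rho z+\sqrt{1-\rho^2}\,\xi')$. Norms of functions are taken under the standard Gaussian law.

**Lemma 9 (Gaussian analysis; [16] and [17, Chapter 11]).** *Let $g\in L^2$ and $\rho\in[0,1]$.*

*(i) $\|T_\rho g\|_2\le\|g\|_{1+\rho^2}$.*

*(ii) Write $\mathbb E[g(\xi)e^{\langle z,\xi\rangle-\|z\|^2/2}]=\sum_{k\ge0}\langle g_k,z^{\otimes k}\rangle$ with symmetric tensors $g_k$. Then $(T_\rho g)_k=\rho^kg_k$ and $\|g\|_2^2=\sum_kk!\,\|g_k\|^2$, in Hilbert–Schmidt norm.*

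*(iii) Let $\hat g(\kappa)$, $\kappa\in\mathbb N^d$, be the orthonormal Hermite coefficients of $g$. Applying $T_{\sqrt{\rho_j}}$ in each coordinate $j$ gives a function of squared norm $\sum_\kappa\hat g(\kappa)^2\prod_j\rho_j^{\kappa_j}$.*

If $0\le g\le1$ and $\mathbb Eg=p>0$, then $g^{1+\varepsilon}\le g$, so (i) gives
$$\|T_{\sqrt\varepsilon}\,g\|_2^2\le p^{2/(1+\varepsilon)}=p^2\,p^{-2\varepsilon/(1+\varepsilon)},\qquad\varepsilon\in[0,1].\tag{6}$$

**Lemma 10.** *Let $W\ge0$ satisfy $\mathbb EW=1$ and $\mathbb EW^2\le m$. Then $\mathbb E\ln(1+yW)\ge m^{-1}\ln(1+my)$ for all $y\ge0$.*

*Proof.* The function $\phi(s)=\ln(1+s)/s=\int_0^1(1+ts)^{-1}dt$ is convex and decreasing. Jensen's inequality under the probability measure with density $W$ gives
$$\mathbb E\ln(1+yW)=y\,\mathbb E[W\phi(yW)]\ge y\,\phi(y\,\mathbb EW^2)\ge y\,\phi(ym).\qquad\blacksquare$$

**Lemma 11 (Standard inequalities).**

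*(i) [21] A density proportional to $e^{-U}$, with $\nabla^2U\succeq I/2$, has covariance at most $2I$.*

*(ii) [22, Theorem 2.10] Suppose independent variables satisfy $\sum_i\mathbb E|Y_i|^q\le\frac{q!}2vb^{q-2}$ for all integers $q\ge2$. Then $|\sum_i(Y_i-\mathbb EY_i)|\le\sqrt{2vs}+bs$ with probability at least $1-2e^{-s}$.*

*(iii) [23, Chapter 4] There is a set of at most $9^k$ unit vectors $z\in\mathbb R^k$ over which $\|A\|\le2\max_z|z^\top Az|$ for every symmetric matrix $A$.*

## D Proofs of OPE

We write $V=-R$, $\hat V=-\hat R$ and $X_i=w_\pi(x_i,a_i)|c_i|$.

### D.1 Proof of the unified bound (Proposition 1)

Let $X_{u,i}=\bar\pi_u(a_i|x_i)|c_i|/\pi_0(a_i|x_i)$ and $v_u=\mathbb EX_{u,1}\le1$. By independence and Fubini's theorem,
$$\mathbb E_{u\sim\bar P}\prod_{i=1}^n\frac{1+\lambda X_{u,i}}{1+\lambda v_u}$$
has expectation one. With probability at least $1-\delta$ it is at most $1/\delta$.

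On this event, apply the change of measure inequality $\mathbb E_{\bar Q}g\le\mathrm{KL}(\bar Q\|\bar P)+\ln\mathbb E_{\bar P}e^g$. For all $\bar Q$,
$$\sum_i\mathbb E_{\bar Q}\ln(1+\lambda X_{u,i})\le n\,\mathbb E_{\bar Q}\ln(1+\lambda v_u)+\mathrm{KL}(\bar Q\|\bar P)+\ln(1/\delta).$$

Let $(\bar Q,m)$ decompose $\pi$. Then $\mathbb E_{\bar Q}v_u\le V(\pi)$, so concavity gives $\mathbb E_{\bar Q}\ln(1+\lambda v_u)\le\ln(1+\lambda V(\pi))$.

For each $i$ with $\pi(a_i|x_i)>0$, apply Lemma 10 with $W=\bar\pi_u(a_i|x_i)/\pi(a_i|x_i)$ and $y=\lambda X_i$. The other terms vanish. The left side is therefore at least $\lambda n\hat V^{\lambda,m}_n(\pi)$. Solving for $V(\pi)$ gives the claim. ∎

### D.2 Proof of the fractional bound (Theorem 2)

Let $P=\mathcal N(\mu_0,\Sigma_0)$ and $\varepsilon=\alpha/(2-\alpha)$, so that $2\varepsilon/(1+\varepsilon)=\alpha$. Define
$$\bar\pi_u=\pi_{\mathcal N(u,(1-\varepsilon)\Sigma)},\qquad\bar P=\mathcal N(\mu_0,\varepsilon\Sigma_0),\qquad\bar Q=\mathcal N(\mu,\varepsilon\Sigma).$$
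The components and $\bar P$ do not depend on $\mu$. Since Gaussian variances add, $\mathbb E_{\bar Q}\bar\pi_u=\pi_Q$.

Fix $(x,a)$ and let $g(\xi)=f_{\mu+\Sigma^{1/2}\xi}(a|x)\in[0,1]$, whose mean is $\pi_Q(a|x)$. For $u=\mu+\sqrt\varepsilon\,\Sigma^{1/2}z$, we have $\bar\pi_u(a|x)=T_{\sqrt\varepsilon}\,g(z)$. By (6), condition (2) holds with $m=\pi_Q^{-\alpha}$.

Finally,
$$\mathrm{KL}(\bar Q\|\bar P)=\varepsilon^{-1}\mathrm{KL}_{\rm mean}+\mathrm{KL}_{\rm var}\le\varepsilon^{-1}\mathrm{KL}(Q\|P),\tag{7}$$
and $\varepsilon^{-1}=2/\alpha-1$. Proposition 1 concludes. ∎

### D.3 Proof of the bound for LS (Proposition 3)

**Reduction.** Suppose each $\pi_Q$ has a decomposition with $m=e$ where $\pi_Q\ge e^{-L}$, and $m=\infty$ elsewhere. Then
$$\hat V^{\lambda/e,m}_n(\pi_Q)\ge\hat V_n^\lambda(\pi_Q)-\frac{J}{\lambda n},\qquad J=\sum_i\ln\Big(1+\frac{\lambda e^{-L}}{\pi_0(a_i|x_i)}\Big).$$
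The variable $J$ does not depend on $Q$, and $\mathbb Ee^J\le(1+\lambda Ke^{-L})^n\le e^\lambda$. Hence $J\le\lambda+\ln(2/\delta)$ with probability at least $1-\delta/2$.

Apply Proposition 1 with parameters $(\lambda/e,\delta/2)$, and use $\psi_{\lambda/e}(y)\le y$ and $e+1\le4$. The claim follows for any $\Gamma(Q)\ge e\,\mathrm{KL}(\bar Q\|\bar P)$.

**Part (a).** Use the decomposition of Appendix D.2 with $\alpha=1/L$, and $2e\le6$.

**Part (b): the decomposition.** Rescale so that $P=\mathcal N(0,I)$, and write $\Sigma_{jj}=e^{-s_j}$ with $s_j\ge0$. The components are the policies $\pi_{\mathcal N(u,\mathrm{diag}(e^{-t_j}))}$, indexed by $(u,t)$.

Let $G,G_1,\dots,G_d$ be independent Gamma variables with shape $3$ and rate $b=8L$. Under $\bar Q$, the coordinates are independent and
$$t_j=s_j+G_j,\qquad u_j\mid G_j\sim\mathcal N\big(\mu_j,\;e^{-s_j}(1-e^{-G_j})\big).$$
Let $\bar P$ be the same law with $\mu=0$ and $s=0$. Given $(G_j)$, the two variances in coordinate $j$ add up to $e^{-s_j}$, so the mixture is $\pi_Q$.

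**The multiplier.** Take $g$ as in Appendix D.2, with mean $p\ge e^{-L}$, and let $\rho=1-e^{-G}$. Lyapunov's inequality gives $\prod_j\mathbb E\rho^{\kappa_j}\le\mathbb E\rho^{|\kappa|}$. By Lemma 9(iii) and (6),
$$\mathbb E_{\bar Q}[\bar\pi_{u,t}(a|x)^2]=\sum_\kappa\hat g(\kappa)^2\prod_j\mathbb E\rho^{\kappa_j}\le\mathbb E\|T_{\sqrt\rho}\,g\|_2^2\le p^2\,\mathbb Ee^{2LG}=(4/3)^3p^2\le e\,p^2 .$$

**The divergence.** We treat one coordinate and drop its index. Let $\varphi(y)=e^{-y}-1+y$. The coordinate contributes $\mu^2/2$ to $\mathrm{KL}_{\rm mean}$ and $\varphi(s)/2$ to $\mathrm{KL}_{\rm var}$.

On $[0,\infty)$, $\varphi$ is increasing, $y-\ln(1+y)\le\varphi(y)$, and $\varphi(ry)\le r^2\varphi(y)$ for $r\ge1$. Also $\mathbb E[1/G]=b/2$ and $\mathbb E[1/G^2]=b^2/2$. Thus $A=\mathbb E(1+1/G)^2\le41L^2$.

The divergence between the two laws of $t$ is
$$bs-2\,\mathbb E\ln(1+s/G)=2\,\mathbb E\big[s/G-\ln(1+s/G)\big]\le2A\,\varphi(s).$$
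Given $t=s+G$, the divergence between the two laws of $u$ is
$$\frac{\mu^2}{2(1-e^{-s-G})}+\frac{\varphi(y)}2,\qquad y=s+\ln\frac{1-e^{-s-G}}{1-e^{-G}}\in\big[0,\,s(1+1/G)\big].$$
Since $(1-e^{-G})^{-1}\le1+1/G$, its expectation is at most $(1+4L)\mu^2/2+A\varphi(s)/2$.

Summing over coordinates,
$$\mathrm{KL}(\bar Q\|\bar P)\le5L\,\mathrm{KL}_{\rm mean}+205L^2\,\mathrm{KL}_{\rm var}.$$
Multiplying by $e$ finishes the proof. ∎

## E Proofs of OPL

### E.1 Proof of the suboptimality bounds (Proposition 4 and Corollary 5)

For $m\ge1$ and $y\ge0$, Bernoulli's inequality gives
$$(1+my)^{-1/m}=\Big(1-\frac{my}{1+my}\Big)^{1/m}\le1-\frac y{1+my}=1-y+\frac{my^2}{1+my}.$$
Let $\pi=\pi_{Q^*}$, and let $S$ be the expectation in Proposition 4. Taking $y=\lambda X_i$ and using independence,
$$\mathbb E\exp\big(-\lambda n\hat V^{\lambda,m}_n(\pi)\big)\le\exp\big(-\lambda nV(\pi)+\lambda^2nS\big).$$
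Hence, with probability at least $1-\delta/2$,
$$\hat R_n^{\lambda,m}(\pi)\le R(\pi)+\lambda S+\frac{\ln(2/\delta)}{\lambda n}.$$

By Proposition 1 at level $\delta/2$, $R(\pi_{Q_n})$ is at most the objective (4) at $Q_n$ plus $\ln(2/\delta)/(\lambda n)$. That objective is no larger at $Q_n$ than at $Q^*$. Combining the two events proves Proposition 4.

For Corollary 5(a), Hölder's inequality gives
$$S\le\mathbb E[\pi^{-\alpha}w^2c^2]\le\mathcal S^{1-\alpha}(\mathcal S^{\rm LIN})^\alpha .$$
With $1/\alpha=\ln(e\,\mathcal S^{\rm LIN}/\mathcal S)\ge1$, this is at most $e\,\mathcal S$. Optimizing $\lambda$ gives the constant $2\sqrt{2e}\le5$.

For (b), the Cauchy–Schwarz inequality gives
$$S\le\mathbb E_\pi[mw]\le\mathcal C(\pi)\,\mathbb E_\pi[m^2]^{1/2}.\tag{8}$$
Take $\alpha=1/(2\ln K)\le1/2$. By concavity, $\sum_a\pi(a|x)^{1-2\alpha}\le K^{2\alpha}=e$. Thus $S\le\sqrt e\,C$ and $B(Q^*)\le4D\ln K$. Optimizing $\lambda$ gives the constant $4e^{1/4}\le6$. ∎

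### E.2 Proof of the sequential bound (Theorem 6)

**The decomposition.** Rescale so that $\Sigma=I$. Let $\xi_1,\dots,\xi_H,\zeta$ be independent standard Gaussian vectors. For any $\varepsilon\le1/H$, set
$$Z=\sqrt\varepsilon\sum_h\xi_h+\sqrt{1-\varepsilon H}\,\zeta,\qquad\eta_h=\xi_h-\sqrt\varepsilon Z,\qquad u=\mu+\sqrt\varepsilon Z .$$
Then $Z$ is standard Gaussian and independent of $(\eta_h)$, and $(\eta_h)$ has the covariance required in (5).

The vectors $u+\eta_h=\mu+\xi_h$ are independent with law $Q$. Hence $\mathbb E_{\bar Q}\bar\pi_u(\tau)=\pi_Q(\tau)$. With $\bar P=\mathcal N(\mu_0,\varepsilon\Sigma_0)$, inequality (7) gives the stated $B(Q)$.

**Hermite expansion.** Fix $\tau$ with $\pi_Q(\tau)>0$. Let $W_\varepsilon(Z)=\bar\pi_u(\tau)/\pi_Q(\tau)$ and $m_\varepsilon(\tau)=\|W_\varepsilon\|_2^2$. Define
$$F_h(z)=\frac{\mathbb E\big[f_{\mu+\xi}(a_h|x_h)\,e^{\langle z,\xi\rangle-\|z\|^2/2}\big]}{\pi_Q(a_h|x_h)}=\sum_{j\ge0}\langle F_{h,j},z^{\otimes j}\rangle,\qquad F_{h,0}=1 .$$
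By independence of the $\xi_h$ and $\zeta$,
$$\mathbb E\big[W_\varepsilon(Z)\,e^{\langle z,Z\rangle-\|z\|^2/2}\big]=\prod_{h=1}^HF_h(\sqrt\varepsilon z).\tag{9}$$
Let $M_{h,k}$ be the symmetric tensor of degree $k$ in $F_1\cdots F_h$. Lemma 9(ii) gives
$$m_\varepsilon(\tau)=\sum_k\varepsilon^kk!\,\|M_{H,k}\|^2 .$$

**One step.** Now draw $\tau$ under $\pi_Q$. Because $\sum_af_\theta(a|x)=1$, we have $\mathbb E[F_h(z)\mid x_h]=1$. Therefore $\mathbb E[F_{h,j}\mid x_h]=0$ for $j\ge1$.

Let $\rho=1/(2\ln K)$. By Lemma 9(ii), inequality (6) and concavity,
$$\sum_{j\ge0}\rho^jj!\;\mathbb E\big[\|F_{h,j}\|^2\mid x_h\big]\le\sum_a\pi_Q(a|x_h)^{1-2\rho/(1+\rho)}\le K^{2\rho}=e .$$
The term $j=0$ equals one and $e-1\le2$. So for $j\ge1$,
$$\mathbb E\big[\|F_{h,j}\|^2\mid x_h\big]\le(4\ln K)^j/j!\,.$$

**Martingale recursion.** We have
$$M_{h,k}-M_{h-1,k}=\sum_{j=1}^k\mathrm{Sym}\big(M_{h-1,k-j}\otimes F_{h,j}\big).$$
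The tensors $M_{h-1,\cdot}$ are determined by $x_h$, so this increment has conditional mean zero.

Symmetrization does not increase the norm, and $(\sum_{j\ge1}y_j)^2\le\sum_{j\ge1}2^jy_j^2$. With $b_{h,k}=\mathbb E\|M_{h,k}\|^2$, this yields
$$b_{h,k}\le b_{h-1,k}+\sum_{j=1}^k\frac{(8\ln K)^j}{j!}\,b_{h-1,k-j}.$$
Initially $b_{0,k}=\mathbb 1\{k=0\}$. By induction and the binomial theorem, $b_{h,k}\le(8h\ln K)^k/k!$. For $\varepsilon_0=1/(16H\ln K)$, we obtain
$$\mathbb E_{\pi_Q}[m_{\varepsilon_0}]\le\sum_{k\ge0}2^{-k}=2 .$$

**Second moment.** Let $\varepsilon=\varepsilon_0/3$. By (9), $W_\varepsilon=T_{1/\sqrt3}W_{\varepsilon_0}$. Lemma 9(i), Hölder's inequality and $\|W_{\varepsilon_0}\|_1=1$ give
$$m_\varepsilon\le\|W_{\varepsilon_0}\|_{4/3}^2\le\|W_{\varepsilon_0}\|_1\|W_{\varepsilon_0}\|_2=m_{\varepsilon_0}^{1/2}.$$
Hence $\mathbb E_{\pi_Q}[m_\varepsilon^2]\le2$.

By (8) and Proposition 4, the suboptimality is at most
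$$\sqrt2\,\lambda C+\frac{48DH\ln K+2\ln(2/\delta)}{\lambda n}.$$
Optimizing $\lambda$ gives the constant $2(48\sqrt2)^{1/2}\le17$. ∎

## F Proofs of the lower bounds

In both constructions the cost is $-(1+y)/2$, where $y\in\{\pm1\}$. We draw the environment at random and bound the average suboptimality, which suffices.

### F.1 Proof of Theorem 7

**Construction.** Let $\ell=\lfloor\log_2(K-1)\rfloor$ and $k=H\ell$, so that $k\ge\frac12H\ln K\ge200$. Identify $2^\ell$ actions with $\{\pm1\}^\ell$ and call the others *null*. Set $c_0=e^{74}$ and
$$M=\lfloor D/54\rfloor,\qquad\beta=c_0/C,\qquad N=n\beta/M,\qquad\Delta=\tfrac1{200}\min\{1,\sqrt{k/N}\}.$$

An episode starts with a uniform context $x\in[M]$, and nothing else is revealed before it ends. The parameter lies in $\mathbb R^{Mk}$, with one block of $\ell$ coordinates for each pair $(x,h)$. The predictor plays the signs of the current block, which is a linear argmax rule.

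With probability $\beta$, the behavior policy plays a uniform sequence $a\in\{\pm1\}^k$. Otherwise it plays null actions. An episode containing a null action has cost zero. For the other episodes,
$$\mathbb E[y\mid x,a]=\tanh q_x(a),\qquad q_x(a)=\Delta\langle v_x,a\rangle^2/k,$$
where $v_1,\dots,v_M$ are independent $\mathcal N(0,I_k)$ vectors.

**The comparator.** Let $b=7/\sqrt k\le1/2$. Define $t$ by $2\Phi(t)-1=b$, where $\Phi$ is the standard normal distribution function. Concavity on $[0,1]$ gives $t\le b/0.68$. Take $\mu_{x,j}=t\,\mathrm{sign}(v_{x,j})$. Then
$$\mathrm{KL}(Q^*\|P)=Mkt^2/2\le54M\le D,\qquad\mathbb E[w^3]=\beta^{-2}(1+3b^2)^k\le\beta^{-2}e^{147}\le C^2 .$$

Average over $v$ and over the comparator's actions. The variable $T=\langle v_x,a\rangle/\sqrt k$ has mean $7\sqrt{2/\pi}\ge5.5$ and variance at most one. By Chebyshev's inequality, $T^2\ge12$ with probability at least $3/4$. Since $\tanh(12\Delta)\ge11\Delta$, the comparator's average value is at least $(1+8\Delta)/2$.

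**The law of $v_x$ given the data.** Fix $x$ and write $v=v_x$. Let $A=\sum_iy_ia_ia_i^\top$, summed over the non-null episodes with context $x$. Since $(1+y\tanh q)/2=e^{yq}/(2\cosh q)$, the conditional density of $v$ is proportional to
$$\exp\Big(-\frac{\|v\|^2}2+\frac\Delta k\,v^\top Av-\sum_i\ln\cosh q_x(a_i)\Big).$$
This density is even. Each $\ln\cosh q_x(a_i)$ is convex in $v$, because $q_x(a_i)$ is convex and nonnegative. On the event $\mathcal E=\{2\Delta A/k\preceq I/2\}$, Lemma 11(i) therefore gives
$$\mathbb E[vv^\top\mid\text{data}]\preceq2I .$$

**The probability of $\mathcal E$.** Condition on the environment. For a unit vector $z$, write $z^\top Az=\sum_{i=1}^nY_i$, where $Y_i=0$ for the episodes not counted in $A$.

The even moments of a Rademacher sum are at most the Gaussian ones, so $\sum_i\mathbb E|Y_i|^q\le N2^qq!$. Apply Lemma 11(ii) with variance parameter $8N$, scale $2$ and $s=4k$, and then Lemma 11(iii). With probability at least $1-2e^{-k}$,
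$$\|A-\mathbb E[A\mid v]\|\le16\sqrt{Nk}+16k .$$

Next, $\tanh q\le q$ and $\mathbb E[\langle v,a\rangle^2\langle z,a\rangle^2]\le3\|v\|^2$ for uniform $a$. Hence $\mathbb E[A\mid v]\preceq6N\Delta I$ whenever $\|v\|^2\le2k$. This last event fails with probability at most $e^{-k/8}$.

When both events hold, the largest eigenvalue of $2\Delta A/k$ is at most
$$32\Delta\sqrt{N/k}+32\Delta+12N\Delta^2/k\le\tfrac12 .$$
Thus $\mathbb P(\mathcal E^c)\le3e^{-k/8}$.

**The learner.** Given the data, the sequence $\hat a$ played by the learner in context $x$ is independent of $v$. Null actions only lower its value, so assume $\hat a\in\{\pm1\}^k$.

On $\mathcal E$, the conditional mean of $q_x(\hat a)$ is at most $2\Delta$. In all cases $q_x(\hat a)\le\Delta\|v\|^2$. Using $\mathbb E\|v\|^4\le3k^2$ and the Cauchy–Schwarz inequality,
$$\mathbb E\,q_x(\hat a)\le2\Delta+3k\,e^{-k/16}\Delta\le3\Delta .$$
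The learner's average value is at most $(1+3\Delta)/2$, so its average suboptimality is at least $5\Delta/2$. Finally,
$$\frac kN=\frac{kMC}{c_0n}\ge\frac{CDH\ln K}{216\,c_0\,n}.\qquad\blacksquare$$

### F.2 Proof of Proposition 8

Let the context be uniform on $[M]$, where $M=\lfloor D\rfloor$, and let $\theta\in\mathbb R^M$. Cut $\mathbb R$ into $K$ intervals of equal Gaussian measure. In context $x$, the predictor plays the index of the interval containing $\theta_x$. Then $\pi_0=\pi_P$ is uniform.

Label the actions by $(j,s)\in[K/2]\times\{\pm1\}$. Draw independent uniform signs $v_{x,j}$, and set $\mathbb E[y\mid x,j,s]=\Delta sv_{x,j}$, where
$$N=\frac{2n}{MK},\qquad\Delta=\frac1{10\max\{\ln K,\sqrt{N\ln K}\}}.$$

Let $Q^*$ be $P$ conditioned on playing an action with $s=v_{x,j}$ in every context. Its divergence is $M\ln2\le D$, its importance weights are at most $2$, and its value is $(1+\Delta)/2$.

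Let $A_{x,j}$ be the sum of $s_iy_i$ over the samples with context $x$ and index $j$. Then
$$\big|\mathbb E[v_{x,j}\mid\text{data}]\big|=\tanh\big(|A_{x,j}|\operatorname{artanh}\Delta\big)\le2\Delta|A_{x,j}| .$$
For $b\in(0,1]$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm bA_{x,j}}\le e^{N(b\Delta+b^2)}$. Taking $b=\min\{1,\sqrt{\ln K/N}\}$,
$$\mathbb E\max_j|A_{x,j}|\le N\Delta+Nb+\frac{\ln K}b\le N\Delta+2\max\{\ln K,\sqrt{N\ln K}\}.$$

Hence $\mathbb E\max_j|\mathbb E[v_{x,j}\mid\text{data}]|\le0.02+0.4\le1/2$. Any learner has average value at most $(1+\Delta/2)/2$, and so has average suboptimality at least $\Delta/4$. Since $M\ge D/2$, the claim follows. ∎
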